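# Inferring Attack Relations from Ranking Queries for Gradual Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradual semantics turns initial weights and attacks into acceptability degrees, but an observer usually sees only the resulting ranking. We study how to recover a hidden attack relation on $n$ arguments when the observer can adaptively choose the initial weights and see the exact ranking. For the weighted h-categoriser semantics and $n\ge3$, we show that rankings determine the attack relation, apart from one explicit class of $2^n+2$ relations and $n$ explicit pairs. Our main result is that $(2+o(1))\,n/\log_2 n$ rankings are necessary and sufficient for a randomised learner to recover the relation up to these exceptions. If self-attacks are excluded, the number is $(1+o(1))\,n/\log_2 n$. Both bounds are attained in polynomial time.

For relations without self-attacks, we also obtain the bounds $\Theta(n)$ for the max-based semantics, $\Theta(n/\log n)$ for the card-based semantics, and $\Theta(d)$ for the h-categoriser when each argument has at most $d\le n^{1/4}$ attackers. In contrast, deciding whether a single given ranking, with ties allowed, can arise from given weights is NP-hard for all three semantics.

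## 1 Introduction

Abstract argumentation evaluates arguments through the attacks between them [5]. In a weighted framework, each argument also has an initial weight, which may reflect trust or votes [8]. A gradual semantics combines weights and attacks into a final acceptability degree for each argument [1], and these degrees are used to rank the arguments.

Several inverse problems arise from this process. Oren et al. [14] seek weights that produce a desired ranking on a known graph. Oren and Yun [13] seek attacks that produce given degrees from given weights. They show that this problem is NP-complete for the h-categoriser and card-based semantics and polynomial for the max-based semantics. Their motivation is opponent modelling and preference elicitation, and they point out that such applications normally expose rankings rather than degrees. They leave inference from rankings open, expecting its complexity to be similar.

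We first show that the decision problem for a single ranking is NP-hard for all three semantics, including the max-based one. Opponent modelling, however, calls for the attacks that the agent actually uses, and one ranking cannot identify them: there are $2^{n^2}$ attack relations and at most $n^n$ rankings. We therefore ask whether the rankings obtained under *different* weights determine the attacks, how many are needed, and whether the attacks can be computed efficiently.

We answer these questions for an observer who chooses the weights. For the h-categoriser, Proposition 2 lists all relations that rankings cannot distinguish. The table gives the optimal number of rankings. Every upper bound is attained by a randomised polynomial-time algorithm using weights of $O(\log n)$ bits.

| Semantics | Hidden relation | Rankings needed | Proposition |
|---|---|---|---|
| h-categoriser | arbitrary | $(2+o(1))\,n/\log_2 n$ | 4 |
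| h-categoriser | no self-attacks | $(1+o(1))\,n/\log_2 n$ | 4 |
| h-categoriser | no self-attacks, at most $d\le n^{1/4}$ attackers each | $\Theta(d)$ | 5 |
| card-based | no self-attacks | $\Theta(n/\log n)$ | 6 |
| max-based | no self-attacks | $\Theta(n)$ | 3 |

The second row says that a learner can use asymptotically all of the $n\log_2 n$ bits in a ranking. The first says that allowing self-attacks doubles the cost. By the third, a constant number of rankings suffices when $d$ is bounded, however many arguments there are.

Section 2 recalls the semantics. Section 3 examines what can be inferred from one ranking and from all rankings. Section 4 gives the algorithms and lower bounds, and Section 5 discusses related work and open questions.

## 2 Background

**Definition 1.** A *weighted argumentation framework* $\langle\mathcal A,\mathcal D,w\rangle$ consists of a set $\mathcal A$ of $n$ arguments, an attack relation $\mathcal D\subseteq\mathcal A\times\mathcal A$, and initial weights $w\in[0,1]^{\mathcal A}$.

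We encode $\mathcal D$ by the matrix $M$ with $M_{ab}=1$ if $b$ attacks $a$, and $M_{ab}=0$ otherwise. Thus row $a$ lists the attackers of $a$. A relation without self-attacks is *irreflexive*.

**Definition 2.** The *acceptability degrees* are the solution $x\in[0,1]^{\mathcal A}$ of
$$x_a=\frac{w_a}{1+s_a}\qquad(a\in\mathcal A),$$
where $s_a$ depends on the semantics.

- For the weighted h-categoriser $\sigma_{HC}$, we have $s_a=(Mx)_a$.
- For the weighted max-based semantics $\sigma_{MB}$, we have $s_a=\max_b M_{ab}x_b$.
- For the weighted card-based semantics $\sigma_{CB}$, we have $s_a=k_a+(Mx)_a/k_a$, where $k_a$ counts the attackers of $a$ with positive weight. If $k_a=0$, then $s_a=0$.

The *ranking* is the total preorder in which $a\succeq b$ iff $x_a\ge x_b$.

In each case the solution exists, is unique, and is the limit of the usual iteration [1, 9]. For $\sigma_{HC}$, uniqueness and compactness imply that $x$ depends continuously on $w$. An argument of weight zero has degree zero and affects no other argument. We can therefore restrict a framework to a subset by giving all other arguments weight zero.

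We write $\log$ for $\log_2$, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. We abbreviate $\mathbf 1_{\{a\}}$ to $\mathbf 1_a$.

## 3 Inferring Attacks

We begin with the decision problem proposed in [13].

**Problem 1.** Given $\mathcal A$, rational weights $w$ and a total preorder $\succeq$, is there an attack relation whose ranking is $\succeq$?

**Proposition 1.** *Problem 1 is NP-complete for $\sigma_{MB}$, and NP-hard for $\sigma_{HC}$ and $\sigma_{CB}$.*

*Proof.* Under $\sigma_{MB}$, keeping one strongest attacker of each attacked argument preserves all degrees. A certificate can therefore have at most one attacker per argument. Composing the maps $x\mapsto w_a/(1+x)$ along its paths and cycles expresses each degree as an algebraic number of degree at most two and polynomial bit size. Such numbers can be compared in polynomial time, so the problem is in NP.

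For hardness, take a CNF formula in which no clause repeats a variable. Number its variables $X_1,\dots,X_m$ and its clauses $m+1,\dots,r$. Put $c_i=8^{-i}$, $\xi(X_i)=c_i/2$ and $\xi(\neg X_i)=c_i/4$. We require the ranking
$$\top\succ F_1\succ W_1\succ F_2\succ\dots\succ W_r\succ F_{r+1},$$
where $\top$ has weight $1$ and the groups are as follows.

- The members of $F_i$ are tied. Two of them have weights $c_i$ and $2c_i$. If $i$ is a clause, there is also a *checker* of weight $c_i(1+c_i/2)$.
- For a variable $i$, the group $W_i$ is one argument of weight $c_i/2$.
- For a clause $i$, the group $W_i$ has one argument of weight $(c_i/2)(1+\xi(\ell))$ for each of its literals $\ell$. These are ranked by decreasing weight.

Suppose the ranking is realised. Every degree lies in $[w_a/2,w_a]$, so the members of $F_i$ have degree $c_i$. The strongest attacker of the checker of clause $i$ then has degree $c_i/2$, so it represents a literal $\ell$ in $W_i$. The strongest attacker of that argument has degree $\xi(\ell)$, so it is the argument of the variable of $\ell$. Making $X_j$ true iff its argument has degree $c_j/2$ therefore satisfies every clause.

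Conversely, take a satisfying assignment. Let $\top$ attack the false variables and the member of weight $2c_i$ of each $F_i$. In each clause choose a true literal. Let its variable attack it, let it attack the checker, and let $\top$ attack the literals ranked below it in that clause. This realises the ranking.

For $\sigma_{HC}$ we adapt the subset-sum reduction of [13]. Take positive integers $m_1,\dots,m_r$ and a target $0<T\le\sum m_i$. Put
$$n=r+3,\qquad c=\frac1{n+2},\qquad \mu=\frac{c}{2\sum m_i},\qquad U=3c+\mu\sum m_i.$$
Create *items* of weights $\mu m_i$, ranked by weight. Above them put three tied arguments $p,a,q$ of weights $c$, $c(1+\mu T)$ and $c(1+U)$.

In a realisation, the three tied degrees are at most $c$, so the sum of all degrees is at most $U$. This gives $x_q\ge c$. Equality must hold throughout, so each item has degree equal to its weight. The attackers of $a$ have total degree $\mu T<c$, so they are items solving the subset-sum instance. Conversely, let the items of a solution attack $a$, and let every argument attack $q$.

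For $\sigma_{CB}$, use subset-sum with a prescribed cardinality $1\le k\le r$. Give $a$ weight $c(1+k+\mu T/k)$ and $q$ weight $c(1+n+U/n)$. Since $s_q\le n+U/n$, the same reasoning fixes all degrees. As all degrees lie in $(0,1)$, the argument $a$ must have exactly $k$ attackers, of total degree $\mu T$. The converse is unchanged. ∎

We next determine what all rankings together reveal.

**Definition 3.** Two attack relations on $\mathcal A$ are *equivalent* under a semantics if they give the same ranking for every $w$.

The rest of this section concerns $\sigma_{HC}$. A *lever* is a triple of distinct arguments $(c,a,b)$ such that $c$ attacks $a$ but not $b$. Put
$$\chi_{ab}=M_{aa}+M_{ab}-M_{ba}-M_{bb}.$$
If rows $a$ and $b$ agree outside columns $a$ and $b$, expanding $w=x\circ(\mathbf 1+Mx)$ gives
$$w_a-w_b=(x_a-x_b)\Big(1+M_{aa}x_a+M_{bb}x_b+\sum_{c\ne a,b}M_{ac}x_c\Big)+\chi_{ab}x_ax_b. \tag{1}$$
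If also $\chi_{ab}=0$, we call the pair *balanced*. By (1), a balanced pair is always ranked by its initial weights.

In a relation without a lever, each column is constant off the diagonal. We can then write
$$M=\mathbf 1\alpha^{\mathsf T}+\operatorname{diag}(\theta),\qquad \alpha_a\in\{0,1\},\quad\theta_a\in\{-1,0,1\},\quad \chi_{ab}=\theta_a-\theta_b. \tag{2}$$
Call a relation *silent* if all pairs are balanced. This means that (2) holds with constant $\theta$. The silent relations are thus the $2^n$ relations $B\times\mathcal A$ with $B\subseteq\mathcal A$, the identity relation, and the complement of the identity. Finally, let
$$\mathrm{Star}_z=\{(z,a):a\ne z\},\qquad \mathrm{Loop}_z=\{(a,a):a\ne z\}.$$

**Example 1.** Give $z,a,b$ the weights $1/2,\,3/4,\,1$. Their degrees are $1/2,\,1/2,\,2/3$ under $\mathrm{Star}_z$ and $1/2,\,1/2,\,(\sqrt5-1)/2$ under $\mathrm{Loop}_z$. Both rankings are $b\succ a\simeq z$.

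**Proposition 2.** *Let $n\ge3$ and $\mathcal D\ne\mathcal D'$. Under $\sigma_{HC}$, the following statements are equivalent.*

1. *$\mathcal D$ and $\mathcal D'$ are equivalent.*
2. *They give the same ranking for every rational $w$ with at most four non-zero entries.*
3. *Both are silent, or they are $\mathrm{Star}_z$ and $\mathrm{Loop}_z$ for some $z$.*

*In particular, a relation with a lever is equivalent only to itself.*

*Proof.* Assume statement 3. Silent relations rank by weight. Both $\mathrm{Star}_z$ and $\mathrm{Loop}_z$ rank $\mathcal A\setminus\{z\}$ by weight, and in both, $x_a-x_z$ has the sign of $w_a-w_z(1+w_z)$. This gives statement 1, which implies statement 2.

Now assume statement 2, and use primes for $\mathcal D'$. Fix distinct $a,b$ and a set $K\supseteq\{a,b\}$ of size at most four. Let $x$ be a small vector that is positive on $K$, zero elsewhere, and has $x_a=x_b$. It is the degree vector of $\mathcal D$ for $w=x\circ(\mathbf 1+Mx)$. Let $x'$ be the degree vector of $\mathcal D'$ for these weights.

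We claim that $x'_a=x'_b$. Otherwise, a small change of $x_a$ gives weights for which the two relations order $a,b$ strictly and oppositely. By continuity, so do nearby rational weights with the same support, a contradiction.

Write $x=\tau v$ with $v_a=v_b=t$, and put $E=M-M'$. As $\tau\to0$,
$$x'=\tau v+\tau^2\,v\circ Ev+O(\tau^3).$$
Hence $(Ev)_a=(Ev)_b$. Varying $v$ and $K$ gives $E_{ac}=E_{bc}$ for $c\ne a,b$, and $E_{aa}+E_{ab}=E_{ba}+E_{bb}$. Since this holds for every pair,
$$E=\mathbf 1\beta^{\mathsf T}+\kappa I$$
for some $\beta\in\{-1,0,1\}^{\mathcal A}$ and integer $\kappa$. In particular, the two relations have the same balanced pairs. If all pairs are balanced, both are silent. So suppose that some pair is unbalanced.

Let $\rho$ be row $a$ minus row $b$ of $M$. The two ties give $(1+s_a)/(1+s_b)=w_a/w_b=(1+s'_a)/(1+s'_b)$. Also $s'_a-s'_b=\rho\cdot x'$, since $x'_a=x'_b$. Therefore
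$$(\rho\cdot x)(1+s'_b)=(\rho\cdot x')(1+s_b).$$
Comparing coefficients of $\tau^2$ gives $\rho\cdot(v\circ Ev)+(\rho\cdot v)(Ev)_b=0$, that is,
$$2(\beta\cdot v)(\rho\cdot v)+\kappa\Big(\sum_c\rho_cv_c^2+t\,\rho\cdot v\Big)=0. \tag{3}$$
The left side is a quadratic form in $t$ and the $v_c$ with $c\ne a,b$. Each monomial involves at most two such $c$, so (3) is a polynomial identity. The linear form $\rho\cdot v=\chi_{ab}t+\sum_{c\ne a,b}\rho_cv_c$ is non-zero exactly when $\{a,b\}$ is unbalanced. After exchanging the relations if necessary, $\kappa\in\{0,1,2\}$.

*Case $\kappa=0$.* For every unbalanced pair $\{a,b\}$, identity (3) makes $\beta$ a multiple of $\mathbf 1_a-\mathbf 1_b$. Since $\beta\ne0$, there is only one unbalanced pair, and we may assume $\beta_a=1$ and $\beta_b=-1$. Column $a$ of $M$ is then all ones and column $b$ is all zeros, so $\chi_{ab}=0$. For any other $c$, the equations $\chi_{ac}=\chi_{bc}=0$ give $M_{ac}=M_{cc}=M_{bc}$. So $\{a,b\}$ is balanced, a contradiction.

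*Case $\kappa=2$.* The entries of $E$ lie in $\{-1,0,1\}$, which forces $\beta=-\mathbf 1$ and $M=I$. This relation is silent, a contradiction.

*Case $\kappa=1$.* For $c\ne a,b$, the coefficient of $v_c^2$ in (3) is $(2\beta_c+1)\rho_c$, so $\rho_c=0$. Thus there is no lever and (2) applies. For an unbalanced pair, (3) now gives $\beta\cdot v=-t$. Moreover, $\beta_e=E_{ee}-1\le0$ for all $e$. Hence $\beta=-\mathbf 1_z$ for an argument $z$ belonging to every unbalanced pair.

It follows that $\mathcal D'$ arises from $\mathcal D$ by replacing each attack $(e,e)$, $e\ne z$, by the new attack $(z,e)$. The value $\theta_e=1-\alpha_e$ is the same for all $e\ne z$ and differs from $\theta_z=M_{zz}$. If these $\alpha_e$ are $0$, the relations are $\mathrm{Loop}_z$ and $\mathrm{Star}_z$.

Otherwise these $\alpha_e$ are $1$ and $M_{zz}=1$. Take $K=\{z,b,c\}$, with degrees $(t,t,y)$ under $\mathcal D$, where $y\ne t$. The degrees under $\mathcal D'$ have the form $(t',t',y')$, and
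$$\begin{aligned}w_z&=t(1+2t+y)=t'(1+2t'+y'),\\ w_b&=t(1+t+y)=t'(1+t'+y'),\\ w_c&=y(1+t+y)=y'(1+2t').\end{aligned}$$
The first two lines give $t'=t$ and $y'=y$. The third then gives $y=t$, a contradiction. ∎

**Corollary 1.** *Let $K\subseteq\mathcal A$ with $|K|\ge3$. Given $m$ relations on $K$, one of which is the restriction of a hidden relation, we can select one equivalent to that restriction in polynomial time, using at most $m-1$ rankings under $\sigma_{HC}$ for chosen weights.*

*Proof.* For each pair of relations on at most four arguments that rational weights separate, store one such weighting and the two rankings. This is a fixed finite table. Given two candidates, search their restrictions for a stored pair. If there is none, they are equivalent by Proposition 2, and we discard either. Otherwise, request the stored weighting and discard a candidate whose prediction is wrong. Repeat until one remains. ∎

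## 4 Identifying Solutions

**Problem 2.** A learner knows $\mathcal A$, the semantics, and a class containing a hidden relation $\mathcal D$. In each *query*, it chooses $w\in[0,1]^{\mathcal A}$, possibly using earlier answers, and receives the ranking. It must return a relation equivalent to $\mathcal D$.

The *query complexity* is the least $q$ such that some randomised learner makes at most $q$ queries and succeeds with probability at least $2/3$ on every relation in the class. A learner is *efficient* if it runs in polynomial time, uses rational weights of $O(\log n)$ bits, and succeeds with probability $1-o(1)$ on every relation in the class. Throughout, $n$ is sufficiently large, and a learner that meets an inconsistency simply stops.

Our lower bounds allow real weights and unlimited computation. Most use the following *counting bound*. Suppose the class contains $H$ pairwise inequivalent relations, on which each query has at most $h$ possible answers. For some choice of its random bits, the learner succeeds on at least $2H/3$ of them. Hence $h^q\ge 2H/3$.

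**Lemma 1.** *Let $\mathcal D$ be irreflexive and fix $z$. The differences $M_{ac}-M_{bc}$ for distinct $a,b,c$, together with the differences $M_{az}-M_{za}$, determine $\mathcal D$ unless it is empty or complete. The empty and complete irreflexive relations are equivalent under all three semantics.*

*Proof.* The first differences link the off-diagonal entries within each column, and the second link every column to column $z$. All off-diagonal entries are therefore known up to one additive constant. This determines them unless they are all equal.

In the complete relation, let $x_a\ge x_b>0$, and let $Y$ be the sum of the other degrees. Then $w_a-w_b$ equals $(x_a-x_b)(1+Y)$ under $\sigma_{HC}$, and $(x_a-x_b)(1+k_a+Y/k_a)$ under $\sigma_{CB}$. Under $\sigma_{MB}$ it is at least $x_a-x_b$, and it is zero if $x_a=x_b$. In every case the ranking follows the weights. ∎

### 4.1 The Weighted Max-based Semantics

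**Proposition 3.** *Under $\sigma_{MB}$, the query complexity of irreflexive relations is $\Theta(n)$, and an efficient learner attains this bound.*

*Proof.* For each $c$, make two queries with $w_c=1$. The $i$th other argument has weight $n^{-2}(1+i/(8n))$ in the first and $n^{-2}(1-i/(8n))$ in the second. Its denominator is $2-O(n^{-2})$ if $c$ attacks it, and $1+O(n^{-2})$ otherwise. Two such arguments $a,b$ therefore change order between the queries iff $M_{ac}=M_{bc}$. Otherwise, the attacked one is lower in both. The query $w=\mathbf 1_{\{a,z\}}$ reveals $M_{az}-M_{za}$. By Lemma 1, $3n$ queries suffice.

For the lower bound, consider the $n(n-1)$ relations obtained by deleting one attack from the complete irreflexive relation. Queries supported on two arguments show that they are pairwise inequivalent. Fix the learner's random bits and run it on the complete relation. In each query, select one strongest attacker of each argument. Deleting an attack that is never selected changes no degree and hence no answer. The learner thus succeeds on at most $qn+1$ of these relations, which gives $q=\Omega(n)$. ∎

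### 4.2 The Weighted H-Categoriser Semantics

We first show how to read sums from a ranking. Put $\varepsilon=n^{-20}$. Given *levels* $v\in\{0,\dots,n\}^{\mathcal A}$ and *offsets* $|t_a|\le n^3$, consider the query
$$w_a=\frac{\varepsilon(v_a+\varepsilon)}{1+\varepsilon t_a}. \tag{4}$$
Call $(Mv)_a$ the *load* of $a$, and $(Mv)_a+t_a$ its *position*.

**Lemma 2.** *Within each level, the answer to (4), read from strongest to weakest, sorts the arguments in increasing order of numbers within $n^{-10}$ of their positions. In particular, two queries give all comparisons, including equalities, between loads within each level.*

*Proof.* We have $\varepsilon(v_a+\varepsilon)/x_a=1+\varepsilon y_a$, where $y_a=t_a+s_a/\varepsilon+t_as_a$. Each level is therefore sorted by $y_a$. All weights are $O(\varepsilon n)$, so $s_a=O(\varepsilon n^2)$ and $x_b=\varepsilon v_b+O(\varepsilon^2n^4)$. Hence $y_a=t_a+(Mv)_a+O(\varepsilon n^5)$.

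For the last claim, give the $i$th argument offset $i/(4n)$ in one query and $-i/(4n)$ in the other. Arguments with equal loads change order. Unequal loads differ by at least one and are correctly ordered both times. ∎

The next lemma uses a set of arguments as the marks of a ruler. It works even though the loads of the marks are unknown.

**Lemma 3.** *Let $T$ be contained in one level, with loads in $\{0,\dots,R\}$, where $1\le R\le n$. Let $N\subseteq T$ be a set of at least $25R\log n$ marks. With probability at least $1-n^{-3}$, one query gives all differences between loads in $T\setminus N$.*

*Proof.* Give the marks independent uniform offsets from $\{-R,-R+\frac12,\dots,R\}$, and give all other arguments offset zero. Whatever its load, a mark occupies any given point of $\{0,\frac12,\dots,R\}$ with probability $1/(4R+1)$. The probability that one of these points is unoccupied is at most $(2R+1)e^{-|N|/(5R)}\le n^{-3}$.

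Suppose all are occupied. List $T$ in ranking order, breaking ties arbitrarily. By Lemma 2, positions are non-decreasing along the list. Between two members of $T\setminus N$, successive positions therefore differ by $0$ or $\frac12$. Since loads are integers, they differ by $\frac12$ exactly when the offsets differ modulo $1$. The learner knows the offsets, so it can add up these steps. ∎

The marks themselves, and arguments on other levels, are read with the following lemma.

**Lemma 4.** *Suppose the columns of $M$ indexed by $Z$ are known. Let $u\in\{0,\dots,n\}^{\mathcal A}$ vanish on $Z$, take at most $K$ values, and have loads $Mu$ in $\{0,\dots,R\}$. If $|Z|\ge2KR$ and the differences of these loads within $Z$ are known, one query gives their differences on all of $\mathcal A$.*

*Proof.* Fix $z\in Z$ and put $\delta_a=(Mu)_a-(Mu)_z$. Choose $h$, supported on $Z$, that assigns $2R$ selected members of $Z$ to each value of $u$. Use the levels $v=u+h$, and note that $Mh$ is known.

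Give each $a\notin Z$ the offset $-(Mh)_a$, so that its position is $(Mu)_z+\delta_a$. On each level, give the selected members $y$ the offsets $-(Mh)_y-\delta_y+j$, with $j$ running through $-R+\frac12,-R+\frac32,\dots,R-\frac12$. Their positions are $(Mu)_z+j$. Comparing $a$ with them determines the integer $\delta_a$. ∎

We can now prove the main result.

**Proposition 4.** *Under $\sigma_{HC}$, the query complexity is*
$$(2+o(1))\frac n{\log n}\ \text{ for arbitrary relations},\qquad (1+o(1))\frac n{\log n}\ \text{ for irreflexive relations}.$$
*Efficient learners attain both bounds.*

*Proof.* **Lower bounds.** By Proposition 2, there are $2^{n(n-1)}-1$ pairwise inequivalent irreflexive relations. Each query has at most $n^n$ answers, so the counting bound gives $q\ge(n-2)/\log n$.

For arbitrary relations, fix $z$. For distinct sets $B,C\subseteq\mathcal A$, let $z$ have attacker set $C$, and let every other argument have attacker set $B$. None of these $4^n-2^n$ relations is silent or of the form $\mathrm{Loop}_y$, so they are pairwise inequivalent. All pairs avoiding $z$ are balanced and hence ranked by weight. An answer is therefore determined by the place of $z$, for which there are at most $2n-1$ possibilities. This gives $q\ge(2n-1)/\log(2n)$.

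**Upper bounds.** Put $p=\lfloor\log n-4\log\log n\rfloor$ and $g=\lceil\log n\rceil$. A *block* is a set $P=\{b_0,b_1,\dots\}$ of at most $p$ arguments. Let $u^P$ have value $2^i$ at $b_i$ and zero outside $P$. The binary expansion of $(Mu^P)_a$ lists the attackers of $a$ in $P$.

*Step 1: look for a lever.* Choose a uniformly random set $S$, and use Lemma 2 with $v=\mathbf 1_S$ to look for $a,b\notin S$ with unequal loads. If $(c,a,b)$ is a lever, this succeeds with probability at least $1/8$. Indeed, $a,b\notin S$ with probability $1/4$, and once the other memberships are fixed, at least one choice for $c$ makes their loads unequal. Thus $O(\log n)$ trials succeed with probability at least $1-n^{-2}$.

After a success, split $S$ in half and keep a half for which the loads of $a,b$ still differ. Repeating this finds a lever in $O(\log n)$ queries. If no trial succeeds, go to Step 5.

*Step 2: learn a few columns.* Let $L$ consist of the three arguments of the lever. Choose $Z\supseteq L$ of size $2(p+1)g2^p=O(n/\log^2n)$, and fix $z\in Z$.

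For $e\in Z$, the restriction of $\mathcal D$ to $L\cup\{e\}$ has a lever. Corollary 1 therefore determines it exactly in $O(1)$ queries. This gives $M_{ee}$ and an off-diagonal entry of column $e$. Lemma 2 with $v=\mathbf 1_e$ gives the rest of the column. All columns indexed by $Z$ are learned in $O(n/\log^2n)$ queries.

*Step 3: learn differences of loads.* Partition $\mathcal A\setminus Z$ into at most $\lceil n/p\rceil$ blocks, and group them into batches of $g$ blocks, the last possibly smaller. We will compute
$$\delta^P_a=(Mu^P)_a-(Mu^P)_z$$
for every block $P$ and every argument $a$.

For the blocks of a batch, choose sets $N_P$ of $25g2^p$ marks that are disjoint from each other, from $Z$, and from the blocks of the batch. This is possible because their total size is $O(n/\log^2n)$. Lemma 3, with $v=u^P$ and $T=\mathcal A\setminus P$, gives $\delta^P_a$ for all $a\notin P\cup N_P$.

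Now let $u=\sum_Pu^P$, summing over the batch. This vector takes at most $p+1$ values, its loads are at most $g2^p$, and their differences within $Z$ are known. One more query gives $\sum_P\delta^P_a$ for every $a$, by Lemma 4. Each $a$ belongs to at most one set $P\cup N_P$, so its missing term follows by subtraction.

This step uses $(1+1/g)n/p+O(1)$ queries and fails with probability at most $n^{-2}$.

*Step 4: remove the remaining shift.* Fix a block $P$ and drop the superscript. It remains to find $\lambda=(Mu)_z\in\{0,\dots,2^{|P|}-1\}$, since the loads are $\ell_e=\lambda+\delta_e$.

If $\mathcal D$ is known to be irreflexive, no query is needed. Binary digit $i$ of $\lambda+\delta_{b_i}$ is $M_{b_ib_i}=0$. Given $\lambda$ modulo $2^i$, this determines $\lambda$ modulo $2^{i+1}$, and induction gives $\lambda$.

In general, we spend one query and use the nonlinearity of the semantics. Let $(c,a,b)$ be the lever, and put $m_e=1+M_{ec}/2$, which is known from Step 2. Query
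$$w_c=\frac{m_c}2,\qquad w_e=m_e\frac{\varepsilon(u_e+\varepsilon)}{1+\varepsilon t_e}\quad(e\ne c),$$
with offsets of size $O(n)$ specified below. Let $s^\circ_e=s_e-M_{ec}x_c=O(\varepsilon n^2)$. The equation for $c$ can be written as
$$\big(x_c-\tfrac12\big)\big(1+M_{cc}(x_c+\tfrac12)\big)=-x_cs^\circ_c.$$
Hence $x_c=\frac12-\nu s_c^\circ+O(\varepsilon^2n^4)$, where $\nu=1/(2+2M_{cc})$. In particular, $1+s_e=m_e+O(\varepsilon n^2)$. As in Lemma 2, this gives $s^\circ_e=\varepsilon\ell_e+O(\varepsilon^2n^5)$.

Split $\mathcal A\setminus(P\cup\{c\})$ into the set $U$ of arguments attacked by $c$ and the remainder $V$. Then $a\in U$ and $b\in V$. On $U\cup V$ we have $\varepsilon^2/x_e=(1+\varepsilon t_e)(1+s_e)/m_e$. Up to an error $O(\varepsilon n^5)$, these arguments are therefore sorted by the positions
$$t_e+\tfrac23(\ell_e-\nu\ell_c)\quad(e\in U),\qquad\qquad t_e+\ell_e\quad(e\in V).$$
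Substitute $\ell_e=\lambda+\delta_e$, and choose offsets that cancel the known terms, with $t_e=0$ on $P$. The positions in $V$ then exceed those in $U$ by $\gamma\lambda$, where $\gamma=1-\frac23(1-\nu)\in\{\frac12,\frac23\}$ is known.

One of $U,V$ has at least $2^p$ members. If it is $U$, add the amounts $\gamma(j+\frac12)$, $0\le j<2^p$, to the offsets of distinct members. If it is $V$, subtract them. Comparing these members with any member of the other set determines $\lambda$.

*Step 5: relations without a lever.* Here $M$ has the form (2). For $v=\mathbf 1$, the load of $a$ is a constant plus $\theta_a$. Four queries, giving one fixed argument the offsets $\pm\frac12,\pm\frac32$ in turn, determine $\theta$ up to an additive constant. If $\theta$ is constant, the relation is silent and we return the empty relation.

Otherwise, take a class $T$ of equal $\theta$-values with $|T|\ge n/3$, and an argument $z$ with a different value. The number $\chi=\theta_z-\theta_y$, for $y\in T$, is known and non-zero. Partition $\mathcal A\setminus\{z\}$ into at most $\lceil n/p\rceil$ blocks. For a block $P$, put $\lambda=\alpha\cdot u^P$ and choose distinct $y_j\in T\setminus P$ for $0\le j<2^p$. Query the weights $\varepsilon u^P$ on $P$, together with
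$$w_z=\varepsilon^2,\qquad 1/w_{y_j}=\varepsilon^{-2}+\chi\big(1-(2j+1)\varepsilon\big),$$
and zero elsewhere. Both $s_z$ and $s_{y_j}$ equal $\varepsilon\lambda+O(\varepsilon^2n^4)$. Dividing (1) by $w_zw_{y_j}$ shows that $x_z-x_{y_j}$ has the sign of
$$\frac1{w_{y_j}}-\frac1{w_z}-\frac{\chi}{(1+s_z)(1+s_{y_j})}=2\chi\varepsilon\big(\lambda-j-\tfrac12+o(1)\big).$$
One query therefore gives $\lambda$, and hence $\alpha$ on $P$. After all blocks have been treated, the two bits $\alpha_z$ and $M_{zz}$ determine $M$. Corollary 1 chooses among the at most four candidates.

*Total cost.* Steps 1 and 2 use $o(n/\log n)$ queries. Step 3 uses at most $(1+o(1))n/\log n$. Step 4 uses at most the same number in general, and none for irreflexive relations. Step 5 replaces Steps 2–4 and uses at most $(1+o(1))n/\log n$ queries. The failure probability is $O(n^{-2})$, all weights have $O(\log n)$ bits, and all computations take polynomial time. ∎

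**Example 2.** Suppose the relation is irreflexive, and Step 3 gives $\delta_{b_0}=-3$, $\delta_{b_1}=0$ and $\delta_{b_2}=-2$ for a block of three arguments. Step 4 finds in turn that $\lambda\equiv1\pmod2$, that $\lambda\equiv1\pmod4$, and that $\lambda=5$. Within this block, $z$ is attacked by $b_0$ and $b_2$. The load of $b_0$ is $2$, so its only attacker in the block is $b_1$.

The same tools show that the cost of learning a sparse relation does not depend on the number of arguments.

**Proposition 5.** *Let $1\le d\le n^{1/4}$. Under $\sigma_{HC}$, the query complexity of irreflexive relations with at most $d$ attackers per argument is $\Theta(d)$, and an efficient learner attains this bound.*

*Proof.* The class contains $\binom{n-1}{d}^n$ pairwise inequivalent relations, so the counting bound gives $\Omega(d)$.

For the upper bound, take a prime $\pi\in(n,2n]$. A vector $y\in\mathbb F_\pi^n$ with at most $2d$ non-zero entries can be computed in polynomial time from the sums $\sum_i y_i\,i^j$, $0\le j<4d$, by Reed–Solomon syndrome decoding [11]. Write the residues $i^j\bmod\pi$ in base $K=\lceil n^{1/30}\rceil$, using $O(1)$ digits. This gives $O(d)$ *test vectors* with entries in $\{0,\dots,K-1\}$. Their inner products determine any $\{-1,0,1\}$-vector with at most $2d$ non-zero entries, and their loads are at most $R=dK$.

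Choose a random set $Z$ of $\lceil n^{1/3}\rceil$ arguments and a random $z_0\notin Z$. There are at most $dn$ attacks, so with probability $1-O(n^{-1/12})$ none lies within $Z\cup\{z_0\}$. Assume this holds.

Restrict each test vector to $Z$, setting its other entries to zero. Its loads on $Z\cup\{z_0\}$ are then zero. Apply Lemma 3 twice to $T=\mathcal A\setminus Z$, with disjoint sets of marks avoiding $z_0$. This gives all loads, and decoding gives the columns indexed by $Z$.

Next restrict each test vector to $\mathcal A\setminus Z$, and fix $z\in Z$. Two applications of Lemma 3 to $T=Z$, with disjoint sets of marks avoiding $z$, give the load differences within $Z$. Lemma 4 extends them to $\mathcal A$. The size conditions hold because $KR=O(n^{19/60})=o(|Z|)$. Decoding gives $M_{ab}-M_{zb}$ for all $a$ and all $b\notin Z$. Taking $a=b$ gives $M_{zb}$, and hence every remaining entry. We used $O(1)$ queries per test vector. ∎

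### 4.3 The Weighted Cardinality-based Semantics

Under $\sigma_{CB}$, the effect of an attack depends on how many attackers its target has. We therefore need a version of Lemma 3 that does not assume integer loads.

**Lemma 5.** *Let $|S|\ge n/2$, and let $(f_a)_{a\in S}$ be unknown reals in an interval of known length $\Delta_0\le n$. Suppose that, for any offsets $|t_a|\le4\Delta_0$, a query sorts $S$ by numbers within $n^{-10}$ of $f_a+t_a$. With probability $1-O(n^{-3})$, a constant number of queries gives all differences $f_a-f_b$ to within $n^{-9}$.*

*Proof.* Maintain estimates $\hat f_a$, initially zero, whose errors $e_a=f_a-\hat f_a$ lie in an interval of length $\Delta$. Suppose $\Delta>n^{-9}$. Fix $z\in S$ and two disjoint sets of at least $n/5$ marks avoiding $z$. For each set make one query with offsets $-\hat f_a$, adding independent uniform numbers from $[-2\Delta,2\Delta]$ at the marks.

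The position of a mark $y$ is below that of an unmarked $a$ with probability $(e_a-e_y+2\Delta)/(4\Delta)$. Moving the threshold by $\pm2n^{-10}$ accounts for the sorting error and changes this probability by $O(1/n)$. By Hoeffding's inequality, with probability $1-O(n^{-3})$, the fraction of marks preceding each unmarked $a$ is
$$\frac{e_a}{4\Delta}+C+O\big(\sqrt{(\log n)/n}\big),$$
where $C$ does not depend on $a$. Every argument is unmarked in one of the two queries. We thus obtain new estimates $\hat f_a$ of $f_a-f_z$, and can replace $\Delta$ by $\Delta n^{-1/3}$. The offsets remain within $4\Delta_0$, and a constant number of rounds suffices. ∎

**Proposition 6.** *Under $\sigma_{CB}$, the query complexity of irreflexive relations is $\Theta(n/\log n)$, and an efficient learner attains this bound.*

*Proof.* Let $|S|\ge n/2$, and let $k_a$ count the attackers of $a$ in $S$. We first obtain all differences $k_a-k_b$ within $S$ from $O(1)$ queries supported on $S$. Rounding the weights below to $O(\log n)$ bits is absorbed by the error allowed in Lemma 5.

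Take $\Delta_0=\ln n$ and $w_a=\varepsilon e^{-t_a}$ on $S$. Then
$$\ln(\varepsilon/x_a)=t_a+\ln(1+k_a)+O(\varepsilon n^4).$$
Lemma 5 determines the ratios $(1+k_a)/(1+k_b)$ exactly, since their numerators and denominators are integers at most $n$. If all ratios are $1$, all differences are zero. Otherwise we know $r_a=(1+k_a)/m$, where $m=1+\min_{a\in S}k_a$, and it remains to find $m$.

Take $\Delta_0=1$ and $w_a=\varepsilon r_a/(1+\varepsilon t_a)$ on $S$. Every degree in $S$ is $\varepsilon/m+O(\varepsilon^2n)$. Substituting this into the definition of $\sigma_{CB}$ gives
$$\frac{\varepsilon}{mx_a}=1+\varepsilon(t_a+f_a)+O(\varepsilon^2n),\qquad f_a=\begin{cases}1/(m^2r_a)&k_a>0,\\0&k_a=0.\end{cases}$$
Choose $a,b$ with $r_a=1<r_b$. Then $f_a-f_b$ is $-1/r_b$ if $m=1$, and $(1-1/r_b)/m^2$ otherwise. Since $1-1/r_b\ge1/n$, the values for different $m$ are $\Omega(n^{-4})$ apart. Lemma 5 therefore determines $m$.

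We now use the following coin-weighing result [3, 10]. For a set of size $h$, one can construct in polynomial time $O(h/\log h)$ subsets such that every vector in $\{0,1,2\}^h$ can be recovered in polynomial time from its sums over these subsets. By translation, this also holds for $\{-1,0,1\}^h$.

Put $h=\lceil\sqrt n\rceil$ and label the arguments by distinct points $(i,j)\in\mathbb Z_h^2$. Partition them in three ways: by $i$, by $j$, and by $i+j$. For each part $W$ and each of its coin-weighing subsets $X$, apply the procedure above to $S=\mathcal A\setminus X$. Also apply it to $S=\mathcal A$. Subtraction and decoding give $M_{ac}-M_{bc}$ for all $c\in W$ and $a,b\notin W$. The total is $O(h^2/\log h)=O(n/\log n)$ queries.

Two arguments share a part in at most one partition. For distinct $a,b,c$, some part therefore contains $c$ and avoids $a,b$, so every difference $M_{ac}-M_{bc}$ is obtained. Subtracting these from $k_a-k_b$ for $S=\mathcal A$ gives $M_{ab}-M_{ba}$. Lemma 1 completes the recovery.

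With probability $1-o(1)$, this learner returns the hidden relation itself, unless that relation is empty or complete. The other $2^{n(n-1)}-2$ irreflexive relations are thus pairwise inequivalent, and the counting bound gives $\Omega(n/\log n)$. ∎

## 5 Discussion and Future Work

The closest work is that of Oren and Yun [13], who introduced attack inference for these semantics and connected it to subset-sum. Proposition 1 confirms the hardness they expected for rankings under $\sigma_{HC}$ and $\sigma_{CB}$. It also shows that the tractability of $\sigma_{MB}$ does not carry over, unless P = NP. We have not shown membership in NP for $\sigma_{HC}$ or $\sigma_{CB}$, where the natural certificate requires exact comparison of algebraic degrees. In the query setting, the learner can choose subset-sum instances that are easy to decode. The sums then become an advantage, and $\sigma_{MB}$ needs the most queries of the three.

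Inverse problems for initial weights are studied in [9, 14]. Our proof of Proposition 2 uses the explicit map from degrees to weights described in [9]. Skiba et al. [15] ask whether a ranking is realised by some unweighted framework. For extension-based semantics, Niskanen et al. [12] and Bengel et al. [2] construct frameworks from examples, and Kuhlmann [7] proposes eliciting attacks by questioning an agent. We know of no earlier classification of the attack relations that weighted rankings distinguish, and no earlier query bounds for recovering them.

Outside argumentation, graphs and matrices have been studied through additive queries [6], matrix–vector products [16], and comparisons of cut values [4]. Binary encoding of subsets, recovery of a missing value from a checksum, syndrome decoding and coin weighing are standard techniques that we borrow. The additional difficulty here is that the learner sees only the order of the coordinates of a nonlinear fixed point.

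Our model assumes exact rankings and free choice of weights, including zero and polynomially small values. The bounds are asymptotic, and we have not optimised the algorithms for small frameworks. We leave open efficient recovery from noisy rankings or from weights that the learner does not choose. Other open questions are the optimal constants for deterministic or non-adaptive learners, and the treatment of self-attacks under $\sigma_{CB}$ and $\sigma_{MB}$.

## 6 Conclusions

Explaining one prescribed ranking is NP-hard for all three semantics, but an observer who chooses the initial weights can recover attacks efficiently. Under the weighted h-categoriser, rankings determine every relation on at least three arguments outside an explicit list of exceptions. The optimal number of queries for a randomised learner is asymptotically $2n/\log_2n$ in general and $n/\log_2n$ without self-attacks. For relations without self-attacks, we also determined the order of the query complexity for sparse frameworks under the h-categoriser, and for the card-based and max-based semantics.
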